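\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}

\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bm}{{\bf m}}
\newcommand{\cpt}{\mathfrak f}
\newcommand{\risk}{\mathcal R}
\newcommand{\real}{\mathbb R}
\newcommand{\dist}{{\rm dist}}
\newcommand{\KL}{{\rm KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{\Alph{lemma}}
\renewcommand{\theproposition}{\Alph{proposition}}

\title{Feature Collapse by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the feature collapse theorem of Laurent, von Brecht and Bresson. The theorem concerns a model of sentence classification, and says that an optimal network assigns one embedding to all the words of a concept. We write the risk as a constant, plus a Kullback--Leibler divergence, plus a sum of squares. The theorem, its constants and its converse all follow from this identity. The same computation treats networks with LayerNorm. It also proves that the frequency-dependent critical points found by these authors are global minimizers, as they conjectured.
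\end{abstract}

\section{Introduction}

A learner has no reason to tell apart two words that are interchangeable in its task, and one expects it to represent them by the same vector. Laurent, von Brecht and Bresson \cite{LVB} named this behavior \emph{feature collapse} and established it for a model in which words are grouped into concepts. Their main theorem gives the global minimizers of the regularized risk explicitly: the words of each concept sit at one vertex of a regular simplex, and the classifier weights point toward the same vertices.

Our purpose is to derive this theorem from one identity, valid for all weights, in which every nonconstant term is visibly nonnegative. Section \ref{sec:tale} explains the idea and section \ref{sec:theory} states the results. They cover the three situations studied in \cite{LVB}:
\begin{enumerate}
\item[(i)] When all words are equally frequent, the minimizers are exactly the fully collapsed weights of a specified size. This is the main theorem together with its converse.
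\item[(ii)] When frequencies vary, the minimizers collapse in direction only. These weights were shown in \cite{LVB} to be critical points, and their optimality was left open.
\item[(iii)] With LayerNorm, the minimizers are fully collapsed whatever the frequencies.
\end{enumerate}

\subsection{Related works}

The closest work is \cite{LVB}, to which the model, the collapse configurations and their constants are due. We know of no other proof of its main theorem. The argument there applies Jensen's inequality three times to bound the risk by a function of a bilinear form. It maximizes this form on a sphere using Lagrange multipliers, intersects the maximizers with the sets of centered and of equimargin weights, and finally optimizes the radius. LayerNorm requires a second constrained problem. We keep one idea from that argument, namely that averaging over neighboring latent variables acts as a scalar on centered functions of one position \cite[Lemma B]{LVB}. We replace the remaining steps by Gibbs' inequality and the expansion of two squares.

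Feature collapse is a relative of \emph{neural collapse} \cite{PHD}, and our tools have precedents in that literature. Lu and Steinerberger \cite{LS} argue through Jensen's inequality. Zhu et al.\ \cite{Zhu} bound the cross entropy below by an affine function of the scores, and for sentences of length one our use of Gibbs' inequality amounts to their bound. Certifying the optimality of a factorization through a convex problem is also an established method \cite{HV,Zhu,TKVB,DHS}, and our sum of squares can be viewed as an explicit certificate of this kind. Gibbs' inequality \cite{CT} and the noise operator on a product space \cite{OD} are classical. Our contribution is to recognize the predictions of a collapsed network as this noise operator, and to deduce the identities below.

\subsection{Limitations}

Like \cite{LVB}, we study the true risk under exact symmetry, and we prove nothing about finite training sets. The symmetry hypothesis of \cite{LVB} is more restrictive than it appears: for distinct latent variables it forces every sequence of concepts to be a class (lemma \ref{lem:sym}). Our method does not depend on this fact, and appendix \ref{app:fewer} applies it to smaller families of classes. For the result on unequal frequencies without LayerNorm we do need all classes.

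\section{A tale of noisy labels} \label{sec:tale}

In the model of \cite{LVB} a class is a sequence of concepts, such as [color, animal, place]. It produces sentences such as [red, fox, forest] by drawing one word from each concept. A network embeds the words and computes the class scores linearly from the embeddings.

Suppose the network has collapsed. The score of a class then drops by a fixed amount for each position at which it has the wrong concept. The softmax of these scores is a product distribution, which can be sampled as follows: start from the true class and, independently at each position, replace the concept with probability $\theta$ by a uniformly random one.

Now take an arbitrary network and compare its predictions with these noisy labels. Its loss is a constant, plus the divergence between the two distributions, plus a term linear in the scores. Each score is a sum over positions, so the linear term only sees the noise at one position at a time. There the noise just shrinks the concept averages toward their center. The linear term is therefore a negative multiple of the inner product between the classifier weights and the centered concept averages, and the weight decay completes it to a sum of squares. The squares vanish when the words of each concept merge and the classifier aligns with them. The divergence then vanishes when the concepts form a regular simplex of the right size.

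\section{Theory} \label{sec:theory}

We follow the notation and the theorem numbering of \cite{LVB}. The proofs are in the appendix.

\paragraph{Notation.}
There are $n_c\ge2$ concepts with $s_c$ words each, for a total of $n_w=n_cs_c$ words. The pair $(\alpha,\beta)\in[n_c]\times[s_c]$ denotes word $\beta$ of concept $\alpha$. Its frequency is $\mu_\beta>0$, where $\sum_\beta\mu_\beta=1$. The $K$ classes are given by latent variables $\bz_k=[z_{k,1},\dots,z_{k,L}]$ in $\mathcal Z=[n_c]^L$, and $\dist$ is the Hamming distance on $\mathcal Z$. A sentence $\bx\sim\mathcal D_{\bz_k}$ of class $k$ consists of the words $x_\ell=(z_{k,\ell},\beta_\ell)$, with $\beta_1,\dots,\beta_L$ drawn independently from $\mu$.

\paragraph{Networks and risks.}
The weights are the embeddings $\bw_{(\alpha,\beta)}\in\real^d$, collected in $W$, and the vectors $\bu_{k,\ell}\in\real^d$ for $k\in[K]$ and $\ell\in[L]$, collected in $U$. The scores and the unregularized risk of the network $h$ are
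\[
y_j(\bx)=\sum_{\ell=1}^L\langle\bu_{j,\ell},\bw_{x_\ell}\rangle,
\qquad
\risk_0(W,U)=\frac1K\sum_{k=1}^K\mathbb E_{\bx\sim\mathcal D_{\bz_k}}
\Big[\log\sum_{j=1}^Ke^{y_j(\bx)}-y_k(\bx)\Big].
\]
The network $h^*$ first passes each embedding through the LayerNorm $\varphi$. This map, defined on vectors whose entries are not all equal, subtracts the mean of the entries and rescales the result to length $\sqrt d$. For $\lambda>0$ the regularized risks are
\[
\risk(W,U)=\risk_0(W,U)+\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big),
\qquad
\risk^*(W,U)=\risk_0(\varphi(W),U)+\frac\lambda2\|U\|_F^2.
\]

\paragraph{Equiangular vectors.}
Unit vectors $\cpt_1,\dots,\cpt_{n_c}\in\real^d$ are \emph{equiangular} if they sum to zero and $\langle\cpt_\alpha,\cpt_{\alpha'}\rangle=-1/(n_c-1)$ for $\alpha\ne\alpha'$. They are \emph{mean-zero} if the entries of each one sum to zero. We assume $d\ge n_c-1$ for $h$ and $d\ge n_c$ for $h^*$. These conditions, implicit in \cite{LVB}, say exactly that the required vectors exist.

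\paragraph{Collapse configurations.}
The three situations of the introduction lead to three kinds of weights.

\begin{definition}[Collapse]
The weights $(W,U)$ are a collapse configuration of the given type if, for some equiangular vectors $\cpt_\alpha$ and all $\alpha,\beta,k,\ell$,
\[
\begin{array}{lll}
\text{type I:}&\bw_{(\alpha,\beta)}=c\,\cpt_\alpha,&\bu_{k,\ell}=c'\,\cpt_{z_{k,\ell}},\\[2pt]
\text{type II:}&\varphi(\bw_{(\alpha,\beta)})=\sqrt d\,\cpt_\alpha,&\bu_{k,\ell}=c\,\cpt_{z_{k,\ell}},\\[2pt]
\text{type III:}&\bw_{(\alpha,\beta)}=r_\beta\,\cpt_\alpha,&\bu_{k,\ell}=c\,\cpt_{z_{k,\ell}}.
\end{array}
\]
The constants $c,c',r_\beta$ are nonnegative. In type II the $\cpt_\alpha$ are necessarily mean-zero.
\end{definition}

\subsection{Proving collapse}

The main theorem uses the following hypothesis from \cite{LVB}.

\begin{assumption}[Latent Symmetry] \label{as:sym}
For all $k\in[K]$, $r,\ell\in[L]$ and $\alpha\in[n_c]$, the number of indices $j$ with $\dist(\bz_k,\bz_j)=r$ and $z_{j,\ell}=\alpha$ is
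\[
\frac K{n_c^L}\binom{L-1}{r}(n_c-1)^r\ \text{ if }\alpha=z_{k,\ell},
\qquad
\frac K{n_c^L}\binom{L-1}{r-1}(n_c-1)^{r-1}\ \text{ if }\alpha\ne z_{k,\ell}.
\]
\end{assumption}

The size of the optimal weights is determined by the function
\begin{equation} \label{eq:S}
S(a)=1-\frac K{n_c^L}+\frac K{n_c^L}\big(1+(n_c-1)e^{-a}\big)^L.
\end{equation}

\begin{theorem}[Full Collapse of $h$] \label{thm:1}
Let $\mu_\beta=1/s_c$ for all $\beta$, and let $\bz_1,\dots,\bz_K$ be distinct and satisfy assumption \ref{as:sym}. Write $\tau$ for the minimizer on $[0,\infty)$ of the strictly convex function
\[
H(t)=\log S(\eta t)+\lambda t,\qquad\eta=\frac{n_c}{n_c-1}\,\frac1{\sqrt{n_wKL}}.
\]
The global minimizers of $\risk$ are exactly the type-I configurations with $c=\sqrt{\tau/n_w}$ and $c'=\sqrt{\tau/(KL)}$.
\end{theorem}

This statement includes the converse, which \cite{LVB} proves under a second assumption on the latent variables. For general frequencies, the constants are instead governed by the system
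\begin{align}
\frac\lambda L\,\frac{r_\beta}c\Big(n_c-1+\exp\Big(\frac{n_c}{n_c-1}\,c\,r_\beta\Big)\Big)&=\mu_\beta\qquad(\beta\in[s_c]), \label{eq:sys1}\\
\sum_\beta(r_\beta/c)^2&=Ln_c^{L-1}. \label{eq:sys2}
\end{align}

\begin{theorem}[Directional Collapse of $h$] \label{thm:2}
Let $\bz_1,\dots,\bz_K$ list each element of $\mathcal Z$ once, and let $\lambda^2<Ln_c^{-L-1}\sum_\beta\mu_\beta^2$.
\begin{enumerate}
\item[(i)] The system \eqref{eq:sys1}--\eqref{eq:sys2} has exactly one solution in positive numbers.
\item[(ii)] A nonzero type-III configuration is critical for $\risk$ if and only if its constants solve the system.
\item[(iii)] The global minimizers of $\risk$ are exactly the type-III configurations with these constants.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are due to \cite{LVB}, and part (iii) settles the conjecture stated there after theorem 2. The last theorem, also from \cite{LVB}, shows that LayerNorm removes the dependence on frequency. Again we need no second assumption for the converse.

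\begin{theorem}[Full Collapse of $h^*$] \label{thm:3}
Let the frequencies $\mu_\beta>0$ be arbitrary, and let $\bz_1,\dots,\bz_K$ be distinct and satisfy assumption \ref{as:sym}. Write $\tau$ for the minimizer on $[0,\infty)$ of the strictly convex function
\[
H^*(t)=\log S(\eta^*t)+\frac\lambda2t^2,\qquad\eta^*=\frac{n_c}{n_c-1}\sqrt{\frac d{KL}}.
\]
The global minimizers of $\risk^*$ are exactly the type-II configurations with $c=\tau/\sqrt{KL}$.
\end{theorem}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Sections \ref{app:sym}--\ref{app:1} contain the whole proof of theorem \ref{thm:1}. Sections \ref{app:3} and \ref{app:2} prove theorems \ref{thm:3} and \ref{thm:2}. The last two sections are complements, on smaller families of classes and on local minimizers.

We write $n=n_c$. Apart from calculus, we use only Gibbs' inequality: for probability vectors $q,p$ with positive entries, $\KL(q\|p)=\sum_jq_j\log(q_j/p_j)$ is nonnegative, and it is zero if and only if $q=p$.

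\section{Symmetry of the latent variables} \label{app:sym}

For $a\ge0$ the noisy labels are given by the matrix
\[
q_{kj}=e^{-a\,\dist(\bz_k,\bz_j)}/S(a),\qquad\text{which satisfies }q_{kj}=q_{jk}.
\]

\begin{lemma} \label{lem:sym}
Distinct latent variables satisfying assumption \ref{as:sym} exhaust $\mathcal Z$. Moreover:
\begin{enumerate}
\item[\rm(P1)] At each position, each concept occurs in $K/n$ of the latent variables.
\item[\rm(P2)] $\sum_je^{-a\,\dist(\bz_k,\bz_j)}=S(a)$ for every $k$, so each row $q_k$ of $q$ is a probability vector.
\item[\rm(P3)] There is $\theta=\theta(a)>0$ such that $\sum_{j:\,z_{j,\ell}=\alpha}q_{kj}=\theta/n$ whenever $\alpha\ne z_{k,\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumption with $r=1$ and $\alpha\ne z_{k,\ell}$ says that $K/n^L$ is an integer. Distinctness gives $K\le n^L$, so $K=n^L$, and (P1) follows. The sum in (P2) factors over positions as $(1+(n-1)e^{-a})^L=S(a)$. Thus $q_k$ is a product distribution, and its marginals give (P3) with $\theta(a)=n/(n-1+e^a)$.
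\end{proof}

We record two consequences of (P2) and (P3). For any vectors $\bv_1,\dots,\bv_n$ with average $\bar\bv$,
\begin{gather}
\sum_jq_{kj}\bv_{z_{j,\ell}}-\bv_{z_{k,\ell}}
=\frac\theta n\sum_\alpha(\bv_\alpha-\bv_{z_{k,\ell}})
=-\theta\,(\bv_{z_{k,\ell}}-\bar\bv), \label{eq:noise}\\
-(\log S)'(a)=\sum_jq_{kj}\,\dist(\bz_k,\bz_j)=L\,\frac{n-1}n\,\theta. \label{eq:slope}
\end{gather}
Also $S\ge1$, and $(\log S)''$ is positive because it is the variance of the distance under $q_k$. So $H$ and $H^*$ are strictly convex and tend to infinity with $t$, and $\tau$ is well defined.

\section{An exact formula for the unregularized risk} \label{app:formula}

Given $W$, define the concept averages and their centered versions
\[
\bar\bw_\alpha=\sum_\beta\mu_\beta\bw_{(\alpha,\beta)},
\qquad
\bm_\alpha=\bar\bw_\alpha-\frac1n\sum_{\alpha'}\bar\bw_{\alpha'},
\qquad\text{and put }M=\sum_\alpha\|\bm_\alpha\|^2.
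\]
From $\sum_\alpha\bm_\alpha=0$ and (P1) we get
\begin{equation} \label{eq:M}
\sum_\alpha\langle\bar\bw_\alpha,\bm_\alpha\rangle=M,
\qquad
\sum_{k,\ell}\|\bm_{z_{k,\ell}}\|^2=\frac{KL}n\,M.
\end{equation}
Let $p_j(\bx)=e^{y_j(\bx)}/\sum_ie^{y_i(\bx)}$ be the prediction of the network, and set
\[
D_a(W,U)=\frac1K\sum_k\mathbb E_{\bx\sim\mathcal D_{\bz_k}}\KL\big(q_k\,\|\,p(\bx)\big).
\]
By Gibbs' inequality $D_a\ge0$, with equality if and only if
\begin{equation} \label{eq:margin}
y_k(\bx)-y_j(\bx)=a\,\dist(\bz_k,\bz_j)
\quad\text{for all $j,k$ and all sentences $\bx$ of class $k$.}
\end{equation}

\begin{lemma} \label{lem:formula}
Let $a\ge0$ and $C_a=-\frac1K\sum_{k,j}q_{kj}\log q_{kj}$. For all weights,
\[
\risk_0(W,U)=C_a+D_a(W,U)-\frac\theta K\sum_{k,\ell}\langle\bu_{k,\ell},\bm_{z_{k,\ell}}\rangle.
\]
\end{lemma}

\begin{proof}
Since $\log p_j=y_j-\log\sum_ie^{y_i}$, the definition of $\KL$ reads
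\begin{equation} \label{eq:gibbs}
\log\sum_je^{y_j}-y_k=-\sum_jq_{kj}\log q_{kj}+\KL(q_k\|p)+\Big(\sum_jq_{kj}y_j-y_k\Big).
\end{equation}
Average over $\bx\sim\mathcal D_{\bz_k}$ and over $k$. The first two terms give $C_a+D_a$. On class $k$ the mean of $y_j$ is $\sum_\ell\langle\bu_{j,\ell},\bar\bw_{z_{k,\ell}}\rangle$, so the last term gives
\[
\frac1K\sum_{j,\ell}\Big\langle\bu_{j,\ell},\ \sum_kq_{kj}\bar\bw_{z_{k,\ell}}-\bar\bw_{z_{j,\ell}}\Big\rangle.
\]
By the symmetry of $q$ and \eqref{eq:noise}, the second vector in this inner product is $-\theta\,\bm_{z_{j,\ell}}$.
\end{proof}

The next lemma says when the divergence vanishes once the words of each concept have merged.

\begin{lemma} \label{lem:simplex}
Let $\gamma>0$, $b\ge0$ and $a=\frac n{n-1}\gamma b^2$. Suppose that $\bw_{(\alpha,\beta)}=\bm_\alpha$ and $\bu_{k,\ell}=\gamma\bm_{z_{k,\ell}}$ for all indices, where $\sum_\alpha\bm_\alpha=0$. The following are equivalent:
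\begin{enumerate}
\item[(i)] $D_a(W,U)=0$.
\item[(ii)] $\langle\bm_\alpha-\bm_{\alpha'},\bm_\alpha\rangle=\frac n{n-1}b^2$ for all $\alpha\ne\alpha'$.
\item[(iii)] $\bm_\alpha=b\,\cpt_\alpha$ for some equiangular vectors $\cpt_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
On class $k$ we have $y_k-y_j=\gamma\sum_\ell\langle\bm_{z_{k,\ell}}-\bm_{z_{j,\ell}},\bm_{z_{k,\ell}}\rangle$. So (ii) implies \eqref{eq:margin}, and \eqref{eq:margin} for $\bz_k=[\alpha,\dots,\alpha]$ and $\bz_j=[\alpha',\dots,\alpha']$ implies (ii). That (iii) implies (ii) is immediate. Conversely, summing (ii) over $\alpha'\ne\alpha$ gives $n\|\bm_\alpha\|^2=nb^2$, and then $\langle\bm_\alpha,\bm_{\alpha'}\rangle=-b^2/(n-1)$. This is (iii), where any equiangular vectors will do if $b=0$.
\end{proof}

\section{Proof of theorem \ref{thm:1} and its converse} \label{app:1}

Take $a=\eta\tau$ and $\gamma=\sqrt{n_w/(KL)}$, so that $c'=\gamma c$ and $a=\frac n{n-1}\gamma c^2$. Put $\kappa=\theta/(K\gamma)>0$. By \eqref{eq:slope},
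\[
H'(\tau)=\lambda-\frac{L\theta}{\sqrt{n_wKL}}=\lambda-\kappa.
\]
We now expand two squares, using \eqref{eq:M}, $\mu_\beta=1/s_c$ and $\gamma^2KL/n=s_c$:
\[
\sum_{\alpha,\beta}\|\bw_{(\alpha,\beta)}-\bm_\alpha\|^2=\|W\|_F^2-s_cM,
\qquad
\sum_{k,\ell}\|\bu_{k,\ell}-\gamma\bm_{z_{k,\ell}}\|^2
=\|U\|_F^2-2\gamma\sum_{k,\ell}\langle\bu_{k,\ell},\bm_{z_{k,\ell}}\rangle+s_cM.
\]
The terms in $M$ cancel when these are added. Lemma \ref{lem:formula} therefore gives, for all weights,
\begin{equation} \label{eq:main}
\boxed{\begin{aligned}
\risk(W,U)=C_a+D_a(W,U)
&+\frac\kappa2\sum_{\alpha,\beta}\|\bw_{(\alpha,\beta)}-\bm_\alpha\|^2
+\frac\kappa2\sum_{k,\ell}\|\bu_{k,\ell}-\gamma\bm_{z_{k,\ell}}\|^2\\
&+\frac{H'(\tau)}2\big(\|W\|_F^2+\|U\|_F^2\big).
\end{aligned}}
\end{equation}
Since $\tau$ minimizes $H$ on $[0,\infty)$, we have $H'(\tau)\ge0$, with equality if $\tau>0$. Hence $\risk\ge C_a$.

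A type-I configuration with constants $c,c'$ has $\bm_\alpha=c\,\cpt_\alpha$. Both sums of squares vanish, and so does $D_a$ by lemma \ref{lem:simplex}. The last term vanishes too, because either $H'(\tau)=0$, or $\tau=0$ and the weights are zero. Thus $\risk=C_a$ and the configuration is a global minimizer.

Conversely, any global minimizer has $\risk=C_a$, so all the other terms of \eqref{eq:main} vanish. The squares give $\bw_{(\alpha,\beta)}=\bm_\alpha$ and $\bu_{k,\ell}=\gamma\bm_{z_{k,\ell}}$, and lemma \ref{lem:simplex} gives $\bm_\alpha=c\,\cpt_\alpha$. \qed

\section{Proof of theorem \ref{thm:3} and its converse} \label{app:3}

By \eqref{eq:slope}, $(H^*)'(t)=\lambda t-\theta(\eta^*t)\sqrt{dL/K}$. This is negative at $0$, so $\tau>0$ and $(H^*)'(\tau)=0$. With $a=\eta^*\tau$ and $\gamma=c/\sqrt d$ we thus have
\[
\theta/K=\lambda\gamma\qquad\text{and}\qquad a=\tfrac n{n-1}\gamma d.
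\]
Let $V=\varphi(W)$, with columns $\bv_{(\alpha,\beta)}$, and form $\bm_\alpha$ and $M$ from $V$. The columns have length $\sqrt d$, so \eqref{eq:M} gives $\sum_{\alpha,\beta}\mu_\beta\|\bv_{(\alpha,\beta)}-\bm_\alpha\|^2=nd-M$. Completing the square in lemma \ref{lem:formula}, and using $\gamma^2KL=\tau^2/d$, we find
\begin{align*}
\risk^*(W,U)
&=C_a+D_a(V,U)+\frac\lambda2\sum_{k,\ell}\|\bu_{k,\ell}-\gamma\bm_{z_{k,\ell}}\|^2-\frac{\lambda\tau^2}{2nd}M\\
&=C_a-\frac{\lambda\tau^2}2+D_a(V,U)+\frac\lambda2\sum_{k,\ell}\|\bu_{k,\ell}-\gamma\bm_{z_{k,\ell}}\|^2
+\frac{\lambda\tau^2}{2nd}\sum_{\alpha,\beta}\mu_\beta\|\bv_{(\alpha,\beta)}-\bm_\alpha\|^2.
\end{align*}
The last three terms are nonnegative. By lemma \ref{lem:simplex} with $b=\sqrt d$, they all vanish exactly at the type-II configurations with constant $c$. Such configurations exist, because $d\ge n$ and $\varphi$ fixes every mean-zero vector of length $\sqrt d$. \qed

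\section{Proof of theorem \ref{thm:2}} \label{app:2}

The one new ingredient is to let the noise level at each position depend on the word drawn there. Put $N=KL/n=Ln^{L-1}$, and write $\rho_\beta=r_\beta/c$ when $c>0$.

\paragraph{Proof of (i).}
We use the monotonicity argument of \cite{LVB}. Equation \eqref{eq:sys1} reads
\[
\rho_\beta\big(n-1+e^{nc^2\rho_\beta/(n-1)}\big)=L\mu_\beta/\lambda.
\]
For each $c\ge0$ the left side increases from $0$ to $\infty$ with positive derivative in $\rho_\beta\ge0$. So there is a unique root $\rho_\beta(c)>0$, and it is continuous in $c$. For $\rho_\beta>0$ the left side also increases strictly to $\infty$ with $c$. Hence $\rho_\beta(c)$ decreases strictly from $L\mu_\beta/(\lambda n)$ to $0$. The hypothesis on $\lambda$ says that $\sum_\beta\rho_\beta(0)^2>N$, so exactly one $c>0$ satisfies \eqref{eq:sys2}.

\paragraph{Proof of (ii).}
Fix $c,r_\beta\ge0$, and put $a_\beta=\frac n{n-1}cr_\beta$ and $\theta_\beta=n/(n-1+e^{a_\beta})$. Condition on the indices $\beta_1,\dots,\beta_L$ of the sentence, whose law does not depend on the class, and apply \eqref{eq:gibbs} with
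\[
q_{kj}\ \propto\ \exp\Big(-\sum_{\ell:\,z_{j,\ell}\ne z_{k,\ell}}a_{\beta_\ell}\Big).
\]
This matrix is symmetric and its rows are product distributions. At position $\ell$ it satisfies \eqref{eq:noise} with $\theta_{\beta_\ell}$ in place of $\theta$. Write $\tilde\bw_{(\alpha,\beta)}=\bw_{(\alpha,\beta)}-\frac1n\sum_{\alpha'}\bw_{(\alpha',\beta)}$. As in lemma \ref{lem:formula}, the average over $k$ of the last term of \eqref{eq:gibbs} is $-\frac1K\sum_{j,\ell}\theta_{\beta_\ell}\langle\bu_{j,\ell},\tilde\bw_{(z_{j,\ell},\beta_\ell)}\rangle$. Averaging over $\beta_1,\dots,\beta_L$ gives $\risk=C+D+Q$, where $C$ is a constant, $D\ge0$ is the average divergence, and
\[
Q(W,U)=\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big)
-\frac1K\sum_{k,\ell}\sum_\beta\mu_\beta\theta_\beta\langle\bu_{k,\ell},\tilde\bw_{(z_{k,\ell},\beta)}\rangle.
\]
By Gibbs' inequality, $D=0$ if and only if
\begin{equation} \label{eq:margin2}
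y_k(\bx)-y_j(\bx)=\sum_{\ell:\,z_{j,\ell}\ne z_{k,\ell}}a_{\beta_\ell}
\quad\text{for all $j,k$ and all sentences $\bx$ of class $k$.}
\end{equation}
A type-III configuration with constants $c,r_\beta$ satisfies \eqref{eq:margin2}. It therefore minimizes the smooth function $D$, and $\nabla\risk=\nabla Q$ there. Each concept occurs $N$ times among the $z_{k,\ell}$, and $\sum_\alpha\cpt_\alpha=0$, so
\[
\frac{\partial Q}{\partial\bw_{(\alpha,\beta)}}=\Big(\lambda r_\beta-\frac NK\,c\,\mu_\beta\theta_\beta\Big)\cpt_\alpha,
\qquad
\frac{\partial Q}{\partial\bu_{k,\ell}}=\Big(\lambda c-\frac1K\sum_\beta\mu_\beta\theta_\beta r_\beta\Big)\cpt_{z_{k,\ell}}.
\]
For nonzero weights, the first expression vanishes for all $\beta$ if and only if $c>0$ and
\begin{equation} \label{eq:rho}
\mu_\beta\theta_\beta/K=\lambda\rho_\beta/N\qquad\text{for all }\beta,
\end{equation}
which is \eqref{eq:sys1}. Given this, the second vanishes if and only if $\sum_\beta\rho_\beta^2=N$, which is \eqref{eq:sys2}.

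\paragraph{Proof of (iii).}
Take $c,r_\beta$ to be the solution from (i). For arbitrary weights, now define $\bm_\alpha=\frac1N\sum_\beta\rho_\beta\tilde\bw_{(\alpha,\beta)}$ and $M=\sum_\alpha\|\bm_\alpha\|^2$. The $\bm_\alpha$ sum to zero, so $\sum_{\alpha,\beta}\langle\bw_{(\alpha,\beta)},\rho_\beta\bm_\alpha\rangle=NM$. Since $\sum_\beta\rho_\beta^2=N$,
\[
\sum_{\alpha,\beta}\|\bw_{(\alpha,\beta)}-\rho_\beta\bm_\alpha\|^2=\|W\|_F^2-NM,
\qquad
\sum_{k,\ell}\|\bu_{k,\ell}-\bm_{z_{k,\ell}}\|^2
=\|U\|_F^2-2\sum_{k,\ell}\langle\bu_{k,\ell},\bm_{z_{k,\ell}}\rangle+NM.
\]
By \eqref{eq:rho} these add up to $2Q/\lambda$, and so
\[
\risk=C+D+\frac\lambda2\sum_{\alpha,\beta}\|\bw_{(\alpha,\beta)}-\rho_\beta\bm_\alpha\|^2
+\frac\lambda2\sum_{k,\ell}\|\bu_{k,\ell}-\bm_{z_{k,\ell}}\|^2\ \ge\ C.
\]
A type-III configuration with constants $c,r_\beta$ has $\bm_\alpha=c\,\cpt_\alpha$ and $D=0$, so it attains $C$. Conversely, a minimizer satisfies $\bw_{(\alpha,\beta)}=\rho_\beta\bm_\alpha$, $\bu_{k,\ell}=\bm_{z_{k,\ell}}$ and \eqref{eq:margin2}. In \eqref{eq:margin2} take $\bz_k=[\alpha,\dots,\alpha]$, $\bz_j=[\alpha',\dots,\alpha']$ with $\alpha'\ne\alpha$, and all $\beta_\ell=1$. This gives
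\[
\langle\bm_\alpha-\bm_{\alpha'},\bm_\alpha\rangle=a_1/\rho_1=\tfrac n{n-1}c^2.
\]
The implication (ii)$\Rightarrow$(iii) of lemma \ref{lem:simplex}, which concerns only the vectors $\bm_\alpha$, yields $\bm_\alpha=c\,\cpt_\alpha$. \qed

\section{Smaller families of latent variables} \label{app:fewer}

Sections \ref{app:formula}--\ref{app:3} use the latent variables only through (P1)--(P3), with the single exception of the implication (i)$\Rightarrow$(ii) in lemma \ref{lem:simplex}. That implication is needed only for the converses. It also follows from the second assumption of \cite{LVB}, which we restate.

\begin{assumption} \label{as:conv}
If $A\in\real^{n\times n}$ is positive semidefinite and $\sum_\ell(A_{z_{k,\ell},z_{k,\ell}}-A_{z_{k,\ell},z_{j,\ell}})$ depends only on $\dist(\bz_k,\bz_j)$, then $A$ is constant on its diagonal and constant off its diagonal.
\end{assumption}

\begin{proposition}
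Let distinct latent variables satisfy {\rm(P1)--(P3)} for all $a\ge0$, with $S$ defined by {\rm(P2)} instead of \eqref{eq:S}. Then, without assumption \ref{as:sym}, the configurations described in theorems \ref{thm:1} and \ref{thm:3} are global minimizers. Under assumption \ref{as:conv} there are no others.
\end{proposition}

\begin{proof}
Only the implication just mentioned remains to be checked. If \eqref{eq:margin} holds in lemma \ref{lem:simplex}, then assumption \ref{as:conv} applies to the Gram matrix of the $\bm_\alpha$. So $\langle\bm_\alpha-\bm_{\alpha'},\bm_\alpha\rangle$ has the same value for all $\alpha\ne\alpha'$. By \eqref{eq:margin} for any pair $j\ne k$, this value is $a/\gamma$.
\end{proof}

For an example, let $n$ be prime and let the latent variables form a nonzero subspace of $\mathbb F_n^L$ that is closed under cyclic shifts. Each coordinate is a nonzero linear form on this subspace, which gives (P1). Translations give (P2) and reduce (P3) to the case $\bz_k=0$. Shifts and multiplications by nonzero scalars preserve the distance to $0$ and act transitively on the pairs $(\ell,\alpha)$ with $\alpha\ne0$, which gives (P3).

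\section{Local minimizers of $\risk$}

The main theorem is supplemented in \cite{LVB} by the following statement. We include a proof for completeness. It uses the same perturbation as \cite{Zhu,LVB}.

\begin{proposition}
If $d>\min(n_w,KL)$, every local minimizer of $\risk$ is global.
\end{proposition}

\begin{proof}
Arrange the $\bu_{k,\ell}$ as the columns of $U\in\real^{d\times KL}$. Then $\risk_0=f(W^TU)$ with $f$ smooth and convex. Let $(W_0,U_0)$ be a local minimizer, put $G=\nabla f(W_0^TU_0)$, and consider the quadratic form
\[
Q(W,U)=\langle G,W^TU\rangle_F+\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big).
\]
Criticality means $\lambda W_0=-U_0G^T$ and $\lambda U_0=-W_0G$. That is, $\nabla Q(W_0,U_0)=0$, and hence $Q(W_0,U_0)=0$. Convexity of $f$ now gives $\risk(W,U)-\risk(W_0,U_0)\ge Q(W,U)$, so it suffices to show $Q\ge0$.

By the hypothesis on $d$, some unit vector $\bv$ satisfies $\bv^TW_0=0$ or $\bv^TU_0=0$, and by criticality it satisfies both. For any $\xi\in\real^{n_w}$ and $\zeta\in\real^{KL}$,
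\[
\risk(W_0+\varepsilon\bv\xi^T,\,U_0+\varepsilon\bv\zeta^T)-\risk(W_0,U_0)
=\varepsilon^2\Big[\xi^TG\zeta+\frac\lambda2\big(\|\xi\|^2+\|\zeta\|^2\big)\Big]+o(\varepsilon^2).
\]
The bracket is therefore nonnegative. Summing it over the $d$ pairs of corresponding rows of $W$ and $U$ gives $Q(W,U)\ge0$.
\end{proof}

\end{document}
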